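# BMuon Beyond Minimum Cost: Intrinsic-Width Recovery at Local Minima and in Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Muon (BMuon) makes the hidden channels of MLP blocks share one allocation budget. Assalouh et al. (2026) proved that, for exponents $\alpha\le\frac12$ and a scarce budget, every minimum-cost factorization of a linear predictor has minimal width. We extend this theorem to all $0<\alpha\le1$, show that its budget threshold is sharp, and bound the pruning error of near-minimizers independently of the width. We then remove the assumption of global optimality. Under a scarce and binding budget, every local minimizer of a smooth loss over the BMuon constraint set is width-minimal. For ReLU blocks, an analogous statement holds within each activation pattern. Finally, we analyze the practical algorithm on square linear blocks, with momentum, weight decay and arbitrarily small gradient noise. From every initialization, almost surely, any nondegenerate limit in the scarce regime is width-minimal up to the allocation floor.

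## 1 Introduction

Muon (Jordan et al., 2024) trains networks efficiently, but the resulting MLP blocks tolerate little channel pruning. Assalouh et al. (2026) proposed BMuon as a remedy. It weights the update of channel $j$ by $\mu_j^\alpha$, where the allocations $\mu_j\in[0,1]$ sum to a budget $K$. Their Theorem 2 supports this design in linear two-factor models. If $\alpha\le\frac12$ and $K$ is at most an effective dimension of the predictor, every factorization of least BMuon norm uses only as many channels as the rank requires.

That theorem concerns global minimizers of a nonconvex problem that the algorithm is not known to solve. General results on Muon-type methods give only first-order stationarity (Chen et al., 2025; Sfyraki and Wang, 2025; Gronich and Vardi, 2026). This is not enough, since a rank-one predictor spread evenly over all channels can be stationary. Assalouh et al. leave both training and nonlinear models open. We therefore ask: does BMuon select minimal width at the points where optimization stops?

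The closest results concern penalties that are sums over channels. Such penalties factorize Schatten quasi-norms (Fan et al., 2019; Giampouras et al., 2020). Chen et al. (2026) show that, at critical points of such a penalized loss, columns of different norms are orthogonal. Our commutation identity is the counterpart of their argument for BMuon, whose operator-norm constraints couple the channels. Our global optimality argument uses a spare channel, following Haeffele and Vidal (2017).

For scalar-output ReLU networks, Euclidean weight decay aligns neurons that share an activation pattern (de Dios and Bruna, 2020; Wang et al., 2020). Carathéodory-type arguments, one of which we also use, bound the necessary width (Jacot et al., 2022). Avoidance of unstable fixed points is well studied (Lee et al., 2017; Qiu et al., 2026), and we use the classical invariant-cone method. The new step is to prove that redundancy makes the joint dynamics of weights, momentum and allocation unstable.

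**Contributions.**

- Section 3 gives the representation cost for all $0<\alpha\le1$, the sharpness of the threshold, and a pruning bound for near-minimizers.
- Section 4 proves width recovery at local minimizers, for linear and ReLU blocks. For convex losses of linear blocks and $\alpha\le\frac12$, these local minimizers are also global.
- Section 5 proves an implicit-bias theorem for practical BMuon, conditional on convergence to a nondegenerate limit.

## 2 Setup and BMuon Preliminaries

**Channels.** Block $\ell\in\{1,\dots,L\}$ has weights $W_1^\ell\in\mathbb R^{m_\ell\times d_\ell}$ and $W_2^\ell\in\mathbb R^{p_\ell\times m_\ell}$. We stack these into block-diagonal matrices $W_1,W_2$, and treat factors, predictors and gradients in the same way. The $N=\sum_\ell m_\ell$ channels are indexed by $j$. Channel $j$ is *active* if row $j$ of $W_1$ or column $j$ of $W_2$ is nonzero. We write $a_\ell(W)$ for the number of active channels in block $\ell$.

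**The BMuon norm.** Let $0<\alpha\le1$, $0<K\le N$ and $\mathcal K_K=\{\mu\in[0,1]^N:\sum_j\mu_j=K\}$. With $D=\operatorname{diag}(\mu)$, define
$$
\mathcal A_\alpha(\mu)=\{(D^\alpha P_1,\,P_2D^\alpha):\|P_1\|_{\rm op},\|P_2\|_{\rm op}\le1\},\qquad
\mathcal A_{\alpha,K}=\bigcup_{\mu\in\mathcal K_K}\mathcal A_\alpha(\mu).
$$
The norm $\Omega_{\alpha,K}$ has unit ball $\mathcal B_{\alpha,K}=\operatorname{conv}\mathcal A_{\alpha,K}$. Assalouh et al. show that $\mathcal B_{\alpha,K}=\mathcal A_{\alpha,K}$ for $\alpha\le\frac12$. A channel is *saturated* if $\mu_j=1$ and *fractional* if $0<\mu_j<1$.

**Linear predictors.** Let $X=W_2W_1$ have blocks $X_\ell$ of rank $r_\ell\le m_\ell$. Put
$$
q=\frac1{2\alpha},\qquad \sigma_\star=\|X\|_{\rm op},\qquad \|X\|_q=\Big(\sum_i\sigma_i(X)^q\Big)^{1/q},\qquad d_{\rm eff}^{(\alpha)}(X)=\frac{\|X\|_q^q}{\sigma_\star^q}.
$$
The representation cost is $\mathcal R_{\alpha,K}(X)=\inf\{\Omega_{\alpha,K}(W)^2:W_2W_1=X\}$. A factorization is *width-minimal* if $a_\ell(W)=r_\ell$ for all $\ell$. We write $X_S$ for the predictor obtained by keeping only the channels in $S$.

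A channel is a *singular component* if its outgoing and incoming weights are $\sqrt\sigma\,u$ and $\sqrt\sigma\,v^\top$, where $\sigma>0$ and the unit vectors $u,v$ are orthogonal to the corresponding weights of all other channels. Then $(\sigma,u,v)$ is a singular triple of $X$.

**Weight decay.** Steepest descent with decoupled weight decay $\lambda$ is a Frank–Wolfe method on the norm ball of radius $1/\lambda$ (see Sfyraki and Wang, 2025, for Muon). We rescale the weights so that $\lambda=1$.

## 3 Representation Cost and Intrinsic Width at Every Exponent

For $\alpha>\frac12$ the set $\mathcal A_{\alpha,K}$ need not be convex, so the earlier proof does not apply. Its conclusion nevertheless holds, in a stable form.

**Theorem 1 (Cost, stability and sharpness).** *Let $0<\alpha\le1$, $0<K\le N$, $X\ne0$ and $\kappa=\max\{1,q\}$.*

*(a) The representation cost is attained and equals*
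$$
\mathcal R_{\alpha,K}(X)=\max\{\sigma_\star,K^{-2\alpha}\|X\|_q\}=\sigma_\star\max\{1,(d_{\rm eff}^{(\alpha)}(X)/K)^{2\alpha}\}.
$$

*(b) If $K\le d_{\rm eff}^{(\alpha)}(X)$, every minimizer is width-minimal. Moreover, every factorization with $\Omega_{\alpha,K}(W)^2\le(1+\delta)\mathcal R_{\alpha,K}(X)$ has a set $S$ of channels, $r_\ell$ in each block $\ell$, such that*
$$
\|X-X_S\|_q\le\big((1+\delta)^\kappa-1\big)^{1/\kappa}\|X\|_q .
$$

*(c) If $K>d_{\rm eff}^{(\alpha)}(X)$ and $X_\ell/\sigma_\star$ is not a square orthogonal matrix, some minimizer has $a_\ell(W)=m_\ell$.*

The proof is in Appendix A.

**Interpretation.** For $\alpha\le\frac12$, part (a) and the first sentence of (b) are due to Assalouh et al. At $\alpha=K=1$, part (a) agrees with the Schatten-$\frac12$ identity of Fan et al. (2019). For $\alpha\ge\frac12$, part (b) says that a relative excess cost $\delta$ causes a relative pruning error of at most $\delta$. This bound involves neither the width nor the conditioning of $X$.

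## 4 Intrinsic Width at Local Minimizers

### 4.1 Piecewise-Linear Activations

Let $\phi$ be linear on each of $(-\infty,0]$ and $[0,\infty)$, with $\phi(0)=0$. This covers the identity, ReLU and leaky ReLU. Fix inputs $Z_\ell\in\mathbb R^{d_\ell\times n_\ell}$ and a $C^1$ function $\mathcal L$, and set
$$
F(W)=\mathcal L(Y_1,\dots,Y_L),\qquad Y_\ell=W_2^\ell\,\phi(W_1^\ell Z_\ell).
$$
Two channels of a block belong to the same *class* if their preactivations have the same sign vector in $\{-,0,+\}^{n_\ell}$. If $\phi$ is linear, each block is a single class. We say that the budget *binds* if scaling the outgoing weights of some fractional channel changes $F$ at first order.

**Theorem 2 (Local minimizers have no redundant fractional channels).** *Let $0<\alpha\le1$, and let $W\in\mathcal A_\alpha(\mu)$ be a local minimizer of $F$ on $\mathcal A_{\alpha,K}$ at which the budget binds.*

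*(a) If $C$ is the set of fractional channels of a class in block $\ell$, their joint contribution to $Y_\ell$ has rank $|C|$. In particular, no smaller set of channels can produce it.*

*(b) Block $\ell$ has at most $n_\ell p_\ell+\binom{d_\ell+1}2+\binom{p_\ell+1}2$ fractional channels, whatever its width $m_\ell$.*

The proof is in Appendix B.1. All other active channels are saturated, and there are fewer than $K$ of them. Muon has no such guarantee. Replacing a channel by two copies scaled by $1/\sqrt2$ preserves the outputs and both operator norms.

### 4.2 Linear Blocks

Now take $\phi$ to be the identity and $Z_\ell=I$, so that $F(W)=\mathcal L(W_2W_1)$. Our scarcity condition is $\|X\|_{\rm op}<1$. For $W\in\mathcal B_{\alpha,K}$, Theorem 1(a) shows that it follows from $K<d_{\rm eff}^{(\alpha)}(X)$.

**Theorem 3 (Local minimizers are width-minimal).** *Let $0<\alpha\le1$, and let $W$ be a local minimizer of $F$ on $\mathcal A_{\alpha,K}$ with $\nabla F(W)\ne0$ and $\|X\|_{\rm op}<1$. Then every active channel is a singular component, $W$ is width-minimal, and $\Omega_{\alpha,K}(W)^2=\mathcal R_{\alpha,K}(X)$.*

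*If also $\alpha\le\frac12$, $\mathcal L$ is convex and $m_\ell\ge\min\{p_\ell,d_\ell\}$ for all $\ell$, then $W$ is a global minimizer of $F$ on $\mathcal B_{\alpha,K}$.*

The proof is in Appendix B.3.

**Interpretation.** Local optimality for the loss already forces global optimality for the representation cost. The mechanism is a rotation. Redundancy requires two channels with equal allocations, and rotating them into each other preserves the predictor. The rotation makes their marginal values unequal, so moving budget between them then lowers the loss. Appendix B.4 shows that the conclusions can fail when $\|X\|_{\rm op}=1$.

## 5 Implicit Bias of Practical BMuon

We consider linear blocks with $p_\ell=d_\ell\le m_\ell$, the shape of Transformer MLPs, and a loss $\mathcal L\in C^2$. Let $0<\alpha<1$ and $0<\varepsilon<K/N<1$, and let $\mathcal K_{K,\varepsilon}=\mathcal K_K\cap[\varepsilon,1]^N$. For $M=(M_1,M_2)$, put $P_1=\operatorname{Polar}(D^\alpha M_1)$ and $P_2=\operatorname{Polar}(M_2D^\alpha)$. Define the direction and scores
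$$
\Delta(\mu,M)=(D^\alpha P_1,P_2D^\alpha),\qquad s_j(\mu,M)=(M_1P_1^\top+P_2^\top M_2)_{jj}.
$$
Algorithm 1 of Assalouh et al., with weight decay and an allocation update at every step, is
$$
\begin{aligned}
g_t&=-\nabla F(W_t)+\zeta_t,\\
M_t&=\omega g_t+(1-\omega)B_t,\qquad B_{t+1}=\beta B_t+(1-\beta)g_t,\\
\mu_{t+1}&=\operatorname*{arg\,max}_{\mu\in\mathcal K_{K,\varepsilon}}\sum_js_j(\mu_t,M_t)\,\mu_j^\alpha,\\
W_{t+1}&=(1-\eta)W_t+\eta\,\Delta(\mu_{t+1},M_t).
\end{aligned}\tag{1}
$$
Here $\eta,\omega\in(0,1]$ and $\beta\in[0,1)$. Heavy-ball momentum is $\omega=1-\beta$, and Nesterov momentum is $\omega=1-\beta^2$. The noises $\zeta_t$ are independent, have densities, and tend to zero almost surely. They may be arbitrarily small and decay arbitrarily fast.

We call $(W,\mu)$ *nondegenerate* if the following hold.

- **(N1)** Every block of $\nabla\mathcal L(X)$ is invertible.
- **(N2)** No channel at the floor is exactly at the clipping threshold. That is, $\varepsilon^{\alpha-1}s_j\ne\mu_i^{\alpha-1}s_i$ whenever $\mu_j=\varepsilon<\mu_i$, where $s=s(\mu,-\nabla F(W))$.

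**Theorem 4 (Training recovers intrinsic width).** *Fix any $W_0$, $B_0$ and $\mu_0\in\mathcal K_{K,\varepsilon}$. With probability one, if $(W_t,\mu_t)$ converges to a nondegenerate point $(W,\mu)$ with $\|X\|_{\rm op}<1$, then:*

*(a) Each channel in $S=\{j:\mu_j>\varepsilon\}$ is a singular component with singular value $\mu_j^{2\alpha}$.*

*(b) $X_S$ is the singular value decomposition of $X$ truncated to the values above $\varepsilon^{2\alpha}$. Thus $X_S$ is represented at minimal width, and $\|X-X_S\|_{\rm op}\le\varepsilon^{2\alpha}$.*

*If the limit has $\sigma_{\min}(X_\ell)>\varepsilon^{2\alpha}$ for all $\ell$, then (N2) need not be assumed, and $a_\ell(W)=r_\ell$ exactly.*

The proof is in Appendix C.

**Interpretation.** The conclusion of the minimum-cost theorem now holds for the trained network. The loss need not be convex, and the step size need not be small. Some noise is necessary to break symmetry, because identical channels otherwise remain identical. Convergence is a hypothesis, as it is in the analysis of Muon by Gronich and Vardi (2026). Appendix C.5 gives an example in which all hypotheses hold for an open set of initial states.

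## 6 Conclusion

BMuon's preference for minimal width holds at every exponent, is stable under small excess cost, and extends to local minimizers and to nondegenerate limits of training.

Some questions are left open. We have not proved that (1) converges in general. Theorem 4 also does not cover nonlinear blocks, Newton–Schulz approximations, or less frequent allocation updates. For $\alpha>\frac12$, Theorems 2 and 3 concern $\mathcal A_{\alpha,K}$, which contains every limit in Theorem 4. We do not know whether they extend to its convex hull.

## Appendix A. Representation Cost

Appendix A.1 attaches one allocation to each point of the unit ball. Appendix A.2 uses it to prove Theorem 1.

### A.1 Averaging Allocations

**Lemma 5.** *Let $\gamma=\min\{\alpha,\frac12\}$ and $W\in\mathcal B_{\alpha,K}$. There are $\mu\in\mathcal K_K$ and contractions $Q_1,Q_2$ with $W_1=D^\gamma Q_1$ and $W_2=Q_2D^\gamma$. If $\alpha>\frac12$, then also $\sum_i\sigma_i(Q_k)^\rho\le K$ for $k=1,2$, where $\rho=2/(2\alpha-1)$.*

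*Proof.* Write $W$ as a convex combination, with weights $c_t$, of points of $\mathcal A_\alpha(\mu^{(t)})$. Then $W_1=\sum_tc_tD_t^\alpha P_t$ with contractions $P_t$. Set
$$
\mu=\sum_tc_t\mu^{(t)},\qquad E=\sum_tc_tP_t^\top D_t^{2(\alpha-\gamma)}P_t\preceq I,
$$
where $D_t^0=I$. Cauchy–Schwarz and concavity of $s\mapsto s^{2\gamma}$ give
$$
|y^\top W_1x|\le\Big(\sum_tc_t\|D_t^\gamma y\|^2\Big)^{1/2}(x^\top Ex)^{1/2}\le\|D^\gamma y\|\,(x^\top Ex)^{1/2}.
$$
Thus the rows of $W_1$ with $\mu_j=0$ vanish. The matrix $Q_1=(D^\gamma)^\dagger W_1$ satisfies $W_1=D^\gamma Q_1$ and $Q_1^\top Q_1\preceq E$.

If $\alpha>\frac12$, then $\rho/2\ge1$, so the triangle inequality gives $\|E\|_{\rho/2}\le\max_t\|D_t^{2\alpha-1}\|_{\rho/2}=K^{2/\rho}$. This proves the bound on $Q_1$. The same argument applies to $W_2^\top$ with the same $\mu$. ∎

### A.2 Proof of Theorem 1

We use the following consequence of Horn's product inequality (Horn and Johnson, 1991, Section 3.3). For all $k$ and all $q>0$,
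$$
\sum_{i\le k}\sigma_i(ABC)^q\le\sum_{i\le k}\big(\sigma_i(A)\sigma_i(B)\sigma_i(C)\big)^q.\tag{2}
$$

Take a factorization of $X$, rescale it and $X$ so that $\Omega_{\alpha,K}(W)=1$, and apply Lemma 5. Let $S$ contain $r_\ell$ channels of largest allocation in each block, and write $\mu(S)=\sum_{j\in S}\mu_j$. We claim that
$$
\|X\|_q^\kappa\le K^{2\alpha\kappa-1}\mu(S),\qquad \|X-X_S\|_q^\kappa\le K^{2\alpha\kappa-1}\big(K-\mu(S)\big).\tag{3}
$$
For the first bound, apply (2) with $k=r_\ell$ to each block of $X=Q_2D^{2\gamma}Q_1$, and sum over the blocks. If $\alpha\le\frac12$, bound the singular values of $Q_1,Q_2$ by one to get $\|X\|_q^q\le\mu(S)$. If $\alpha>\frac12$, Hölder's inequality with $\frac1q=\frac1\rho+1+\frac1\rho$ gives $\|X\|_q\le K^{2/\rho}\mu(S)$.

The second bound follows in the same way. We set the entries of $D$ in $S$ to zero and use all singular values.

**Part (a).** Lemma 5 gives $\sigma_\star\le1$, and (3) gives $\|X\|_q\le K^{2\alpha}$. By homogeneity, this is the lower bound.

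For the upper bound we use the construction of Assalouh et al. Rescale $X$ so that $\max\{\sigma_\star,K^{-2\alpha}\|X\|_q\}=1$. Represent each singular triple of each block by one singular component, with allocation $\sigma^q\le1$. These allocations sum to at most $K$. Raising allocations only enlarges $\mathcal A_\alpha(\mu)$, so we can raise them until they sum to $K$. This factorization has norm at most one.

**Part (b).** With $\Omega_{\alpha,K}(W)=1$, the hypotheses give $K^{2\alpha}\le(1+\delta)\|X\|_q$. Adding the inequalities in (3),
$$
\|X\|_q^\kappa+\|X-X_S\|_q^\kappa\le K^{2\alpha\kappa}\le(1+\delta)^\kappa\|X\|_q^\kappa .
$$
This is the pruning bound. If $\delta=0$, the first inequality in (3) forces $\mu(S)=K$. By Lemma 5, all channels outside $S$ are then inactive. Since $a_\ell(W)\ge r_\ell$ always holds, $W$ is width-minimal.

**Part (c).** Rescale so that $\sigma_\star=1$. The singular components in (a) leave a positive budget $K-d_{\rm eff}^{(\alpha)}(X)$ unused. After exchanging the roles of the two factors if necessary, $X_\ell^\top X_\ell\ne I$. So this matrix has a unit eigenvector $v$ with eigenvalue less than one. If the eigenvalue is positive, take $v$ from one of the singular components and raise that component's allocation slightly.

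Give each unused channel of block $\ell$ a small positive allocation. Now $v$ is an eigenvector of $W_1^\top D^{-2\alpha}W_1$ with eigenvalue less than one, where channels of zero allocation are omitted. We can therefore give these unused channels incoming weights $\tau v^\top$, for small $\tau>0$, and zero outgoing weights. The predictor is unchanged, and the norm is still at most one. ∎

## Appendix B. Local Minimizers

Appendix B.1 proves Theorem 2. Appendix B.2 gives a structural lemma, which is used for Theorem 3 in Appendix B.3 and again in Appendix C.

**Notation.** Write $W=(D^\alpha P_1,P_2D^\alpha)$, $\theta_j=\mu_j^{2\alpha}$ and $\Theta=D^{2\alpha}$. Let $u_j$ be column $j$ of $P_2$ and $v_j^\top$ row $j$ of $P_1$. We take both to be zero if $\mu_j=0$. If $W$ is a local minimizer on $\mathcal A_{\alpha,K}$, then by continuity $(\mu,P_1,P_2)$ is a local minimizer in these coordinates. Any sufficiently close feasible point with the same loss is also a local minimizer.

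### B.1 Proof of Theorem 2

We work within blocks, where $Y_\ell=\sum_j\theta_ju_j\phi(v_j^\top Z_\ell)$. For each class there is a matrix $\widetilde Z$ such that $\phi(v^\top Z_\ell)=v^\top\widetilde Z$ for every $v$ with the sign vector of that class. If $\phi$ is linear, this holds for all $v$. For channels $i,j$ of the class with positive allocations, set
$$
H_{ij}=-u_i^\top(\nabla_{Y_\ell}\mathcal L)\,\widetilde Z^\top v_j,\qquad h_j=\mu_j^{2\alpha-1}H_{jj}.
$$
Then $\partial F/\partial\mu_j=-2\alpha h_j$. Budget can move in either direction between two fractional channels. Hence, at every local minimizer,
$$
h_j\text{ has a common value }\nu\text{ on all fractional channels.}\tag{4}
$$
The derivative of $F$ under scaling the outgoing weights of channel $j$ is $-\mu_jh_j$. Since the budget binds, $\nu\ne0$.

**Part (a).** Take distinct $i,j\in C$. Rotating the pair $(v_i,v_j)$ by a small angle preserves $\|P_1\|_{\rm op}$ and keeps both channels in their class. Rotating $(u_i,u_j)$ preserves $\|P_2\|_{\rm op}$. Stationarity under these two rotations gives
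$$
\theta_iH_{ij}=\theta_jH_{ji},\qquad\theta_iH_{ji}=\theta_jH_{ij}.\tag{5}
$$
Subtracting gives $H_{ij}=H_{ji}$, and then $(\theta_i-\theta_j)H_{ij}=0$.

Suppose $\theta_i=\theta_j$, so that $H_{ii}=H_{jj}$ by (4). Rotate both pairs by the same small angle $\tau$. The outputs do not change, so the new point is a local minimizer with the same $\nabla\mathcal L$. At that point,
$$
H_{ii}(\tau)-H_{jj}(\tau)=2H_{ij}\sin2\tau.\tag{6}
$$
Applying (4) there gives $H_{ij}=0$.

Thus $(H_{ij})_{i,j\in C}$ is diagonal and invertible. The vectors $(u_j)_{j\in C}$ are therefore linearly independent, and so are $(\widetilde Z^\top v_j)_{j\in C}$. Hence $\sum_{j\in C}\theta_ju_jv_j^\top\widetilde Z$ has rank $|C|$.

**Part (b).** Suppose the bound fails. Then the fractional channels of block $\ell$ satisfy a nontrivial linear relation
$$
\sum_jc_j\big(\theta_ju_j\phi(v_j^\top Z_\ell),\;v_jv_j^\top,\;u_ju_j^\top\big)=0 .
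$$
Multiply $u_j$ and $v_j$ by $\sqrt{1+\tau c_j}$, with $\tau\ne0$ small. This preserves $Y_\ell$, $P_1^\top P_1$ and $P_2P_2^\top$, so it gives another local minimizer. There $h_j=(1+\tau c_j)\nu$, so (4) forces all $c_j$ to be equal. Then $\sum_jv_jv_j^\top=0$, which contradicts $\nu\ne0$. ∎

### B.2 Aligned Factorizations

For linear blocks, put $G=-\nabla\mathcal L(X)$ and $H=P_2^\top GP_1^\top$. This agrees with the definition of $H$ above. Put also $M=-\nabla F(W)=(W_2^\top G,GW_1^\top)$. We call $(\mu,P_1,P_2)$ *aligned* if
$$
\langle D^\alpha M_1,P_1\rangle=\|D^\alpha M_1\|_*,\qquad\langle M_2D^\alpha,P_2\rangle=\|M_2D^\alpha\|_* .
$$

**Lemma 6.** *Let $(\mu,P_1,P_2)$ be aligned.*

*(a) $H$ is symmetric positive semidefinite and commutes with $\Theta$. Moreover, $P_2^\top G=HP_1$ and $GP_1^\top=P_2H$. In particular, $M\ne0$ implies $H\ne0$.*

*(b) If $H_{jj}>0$, then $\theta_j$ is a singular value of $X$. If also $H_{ij}=0$ for all $i\ne j$, then channel $j$ is a singular component with value $\theta_j$.*

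*Proof.* Let $D^\alpha M_1=\Theta P_2^\top G=U\Sigma V^\top$ be a compact singular value decomposition. Alignment says $\operatorname{tr}(\Sigma U^\top P_1V)=\operatorname{tr}\Sigma$. As in Appendix D.1 of Assalouh et al., equality in Cauchy–Schwarz gives $P_1V=U$ and $P_1^\top U=V$. Hence
$$
\Theta H=U\Sigma U^\top,\qquad \Theta HP_1=\Theta P_2^\top G,
$$
and $P_1P_1^\top$ is the identity on the range of $\Theta H$. The second alignment condition gives the same statements with $(H,P_1,P_2,G)$ replaced by $(H^\top,P_2^\top,P_1^\top,G^\top)$.

The symmetry of $\Theta H$ and $\Theta H^\top$ is exactly (5). The rows and columns of $H$ with $\theta_j=0$ vanish. So $H$ is symmetric and commutes with $\Theta$, and the rest of (a) follows by cancelling $\Theta$. Also, both $P_1P_1^\top$ and $P_2^\top P_2$ are the identity on the range of $H$.

For (b), let $x=He_j/\|He_j\|$. Then $\Theta x=\theta_jx$, and $P_1^\top x$ and $P_2x$ are unit vectors. Since $X=P_2\Theta P_1$,
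$$
XP_1^\top x=\theta_jP_2x,\qquad X^\top P_2x=\theta_jP_1^\top x .
$$
So $\theta_j$ is a singular value. Under the additional hypothesis, $x=e_j$. Then $P_1P_1^\top e_j=P_2^\top P_2e_j=e_j$, which gives the required unit lengths and orthogonality. ∎

### B.3 Proof of Theorem 3

The matrices $P_1$ and $P_2$ range over convex sets, so first-order optimality makes the triple aligned. By Lemma 6, $H\ne0$. Since $\|X\|_{\rm op}<1$, the lemma also gives $H_{jj}=0$ on saturated channels. Hence some fractional channel has $H_{jj}>0$, so the budget binds with $\nu>0$.

Moving budget from a saturated channel to this fractional channel would lower $F$. So no channel is saturated. The proof of Theorem 2(a) now shows that $H$ is diagonal, with $H_{jj}=\nu\mu_j^{1-2\alpha}>0$ whenever $\mu_j>0$.

By Lemma 6(b), each such channel is a singular component with value $\theta_j$. Thus $W$ is width-minimal and $\|X\|_q^q=\sum_j\mu_j=K$. Theorem 1(a) gives $\mathcal R_{\alpha,K}(X)=1\ge\Omega_{\alpha,K}(W)^2$, so $W$ has minimum cost.

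**Global optimality.** Assume the additional hypotheses, so that $q\ge1$. By Lemma 6(a),
$$
G=\nu\sum_{j:\mu_j>0}\theta_j^{\,q-1}u_jv_j^\top+G^\perp,\qquad u_j^\top G^\perp=0,\quad G^\perp v_j=0 .
$$
Suppose block $\ell$ of $G^\perp$ has a singular triple $(g,u,v)$ with $g>0$. Then $r_\ell<\min\{p_\ell,d_\ell\}\le m_\ell$, so some channel $k$ of this block has $\mu_k=0$. Set $(u_k,v_k)=(u,v)$, which keeps $P_1,P_2$ contractions. Move budget $\tau$ to channel $k$ from a fractional channel. The loss changes by
$$
-g\tau^{2\alpha}+2\alpha\nu\tau+o(\tau^{2\alpha}).
$$
Local minimality forces $G^\perp=0$ if $\alpha<\frac12$, and $\|G^\perp\|_{\rm op}\le\nu$ if $\alpha=\frac12$.

In both cases $\langle G,X\rangle=\|G\|_{q'}\|X\|_q$, where $q'$ is the conjugate exponent. By Theorem 1(a), the predictor $X'$ of any point of $\mathcal B_{\alpha,K}$ has $\|X'\|_q\le K^{2\alpha}=\|X\|_q$. Hölder's inequality gives $\langle G,X'-X\rangle\le0$, and convexity gives $\mathcal L(X')\ge\mathcal L(X)$. ∎

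### B.4 Necessity of Scarcity

Take $\alpha=\frac12$, $K=2$, two scalar blocks of widths $2$ and $1$, and $\mathcal L=-4X_1-X_2$. Let both factors of the first block have entries $1/\sqrt2$, and let the second block vanish. Then $F=-4$ and $\|X\|_{\rm op}=1$.

Consider a nearby point of $\mathcal A_\alpha(\mu)$. We have $X_2\le\mu_3=(1-\mu_1)+(1-\mu_2)$. Each factor $w$ of the first block satisfies $w_1^2/\mu_1+w_2^2/\mu_2\le1$ and $w_j^2\ge\frac14$. Since $1/\mu_j\ge2-\mu_j$, it follows that $\|w\|^2\le1-\mu_3/4$. Hence $X_1\le1-\mu_3/4$ and $F\ge-4$.

The point is therefore a local minimizer with a redundant channel. It is not global, because the allocation $(1,0,1)$ attains $F=-5$.

## Appendix C. Training Dynamics

Appendix C.1 reduces Theorem 4 to avoiding certain fixed points. Appendix C.2 proves that they are unstable, and Appendix C.3 shows that the noise reaches an unstable direction. Appendix C.4 completes the proof.

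### C.1 Structure of the Limit

Given the past, $M_t$ has a density. So almost surely all its blocks have full rank and all channels have nonzero momenta. The scores are then positive, and the allocation step is unique (Assalouh et al., Section 4). Every block of $\Delta(\mu_{t+1},M_t)$ has all its singular values at least $\varepsilon^\alpha$.

Suppose the iterates converge to $(W,\mu)$ with (N1) and $\|X\|_{\rm op}<1$. By (1), $B_t$ and $M_t$ tend to $M=-\nabla F(W)$, and $\Delta(\mu_{t+1},M_t)\to W$. So the blocks of $W$ have full rank, and by (N1) so do those of $M$. The polar factor is continuous at full rank. Hence $W=\Delta(\mu,M)$, and $\mu$ maximizes $\tilde\mu\mapsto\sum_js_j(\mu,M)\tilde\mu_j^\alpha$ on $\mathcal K_{K,\varepsilon}$.

In particular, the limit is aligned, and $s_j=2\mu_j^\alpha H_{jj}$. Optimality of $\mu$ gives $h_i\ge h_j$ whenever $\mu_i>\varepsilon$ and $\mu_j<1$. By Lemma 6, $h_j=0$ on saturated channels, and $h_j>0$ on some unsaturated channel. So no channel is saturated, and $h_j$ has a common value $\nu>0$ on $S$. The set $S$ is nonempty because $K>N\varepsilon$. Under (N2),
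$$
h_j=\nu>0\quad(j\in S),\qquad h_j<\nu\quad(j\notin S).\tag{7}
$$

Call a fixed point with all these properties *bad* if $H_{ij}\ne0$ for some $i\in S$ and $j\ne i$. Since $H$ is block diagonal and commutes with $\Theta$, the channels $i,j$ then lie in one block and $\mu_i=\mu_j$.

If the limit is not bad, Lemma 6(b) proves part (a). The remaining channels contribute $\varepsilon^{2\alpha}$ times a contraction, orthogonal on both sides to these components. This proves part (b).

If $\sigma_{\min}(X_\ell)>\varepsilon^{2\alpha}$ for all $\ell$, Lemma 6(b) gives $h_j=0$ off $S$, so (N2) holds. In that case the components in $S$ give orthonormal bases in each block. The other channels are orthogonal to them and therefore vanish.

It remains to show that convergence to a bad point has probability zero.

### C.2 Bad Points Are Unstable

Fix a bad point. By (7) and the optimality conditions of the allocation step, the step is given nearby by
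$$
\mu_j^+=\varepsilon\quad(j\notin S),\qquad \mu_j^+\propto s_j^{1/(1-\alpha)}\quad(j\in S),
$$
normalized to have sum $K$. We restrict $\mu$ to this face of $\mathcal K_{K,\varepsilon}$, whose tangent space is $\mathcal T=\{x:x_j=0\text{ off }S,\ \sum_jx_j=0\}$. Near the bad point, (1) is then a $C^1$ map $\xi^+=\Psi(\xi,\zeta)$ of the state $\xi=(W,B,\mu)$ and the noise.

The function $\Phi(\mu,M)=\|D^\alpha M_1\|_*+\|M_2D^\alpha\|_*$ is smooth there, with
$$
\nabla_M\Phi=\Delta,\qquad \partial_{\mu_j}\Phi=\alpha\mu_j^{\alpha-1}s_j .
$$
We denote its second derivatives by subscripts, taking $\mu$-derivatives along $\mathcal T$. Convexity in $M$ gives $\Phi_{MM}\succeq0$.

The allocation step makes $(\mu_j^+/\mu_j)^{\alpha-1}\partial_{\mu_j}\Phi$ constant on $S$. Let $J\succ0$ be the compression of $2\alpha(1-\alpha)\nu D^{-1}$ to $\mathcal T$, and let $\Lambda=-\nabla^2F(W)$. For a perturbation $(w,b,x)$ of the state, the linearization of (1) is
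$$
\begin{aligned}
g&=\Lambda w+\zeta,\qquad \delta M=\omega g+(1-\omega)b,\qquad b^+=\beta b+(1-\beta)g,\\
J(x^+-x)&=\Phi_{\mu\mu}x+\Phi_{\mu M}\,\delta M,\\
w^+&=(1-\eta)w+\eta(\Phi_{MM}\,\delta M+\Phi_{M\mu}x^+).
\end{aligned}\tag{8}
$$
Write this as $\xi^+=A\xi+E\zeta$.

**Lemma 7.** *The matrix $A$ has a real eigenvalue $z>1$.*

*Proof.* Let $R=\Phi_{MM}^{1/2}$ and $\mathcal E(y,x')=Ry+\Phi_{M\mu}x'$. For $z\ge1$, define
$$
f(z)=\omega+\frac{(1-\omega)(1-\beta)}{z-\beta}>0,\qquad c(z)=\frac{\eta f(z)}{z-1+\eta},
$$
and the symmetric matrix
$$
\Gamma(z)=c(z)\,\mathcal E^\top\Lambda\mathcal E-\begin{pmatrix}I&0\\0&(1-z^{-1})J-z^{-1}\Phi_{\mu\mu}\end{pmatrix}.
$$
Note that $c(1)=1$, and that $\Gamma(z)\to-\operatorname{diag}(I,J)\prec0$ as $z\to\infty$.

We first show that $\Gamma(1)$ has a positive eigenvalue. Let $O_\tau$ be the rotation of the channels $i,j$ with $H_{ij}\ne0$, and put $W(\tau)=(O_\tau W_1,W_2O_\tau^\top)$. The predictor is constant along this curve, so
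$$
M(\tau)=-\nabla F(W(\tau))=(O_\tau M_1,M_2O_\tau^\top).
$$
Since $O_\tau$ commutes with $D$, we have $\Delta(\mu,M(\tau))=W(\tau)$. Differentiating at $\tau=0$ gives $\dot M=\Lambda\dot W$ and $\dot W=\Phi_{MM}\dot M$. Therefore $y_0=R\dot M$ satisfies
$$
\mathcal E(y_0,0)=\dot W,\qquad \Gamma(1)(y_0,0)=(0,\Phi_{\mu M}\dot M).
$$
Along the curve, $\partial_{\mu_k}\Phi=2\alpha\mu_k^{2\alpha-1}H_{kk}(\tau)$. So (6) gives $\langle e_i-e_j,\Phi_{\mu M}\dot M\rangle\ne0$.

The quadratic form of $\Gamma(1)$ thus vanishes at $(y_0,0)$, although this vector is not in its kernel. This is impossible for a negative semidefinite matrix. By continuity of the largest eigenvalue, $\Gamma(z)(y,x')=0$ for some $z>1$ and $(y,x')\ne0$.

Now set $\zeta=0$ and
$$
w=\frac{\eta\,\mathcal E(y,x')}{z-1+\eta},\qquad b=\frac{(1-\beta)\Lambda w}{z-\beta},\qquad x=\frac{x'}z .
$$
In (8), this gives $b^+=zb$ and $\delta M=c(z)\Lambda\mathcal E(y,x')$. The two rows of $\Gamma(z)(y,x')=0$ read
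$$
R\,\delta M=y,\qquad \Phi_{\mu M}\delta M=J(x'-x)-\Phi_{\mu\mu}x .
$$
Hence $x^+=x'=zx$ and $w^+=(1-\eta)w+\eta\,\mathcal E(y,x')=zw$. The vector $(w,b,x)$ is nonzero, since $w=0$ and $x=0$ would give $y=0$ and $x'=0$. ∎

### C.3 The Noise Reaches the Unstable Direction

**Lemma 8.** *If $\psi\ne0$ is a real row vector with $\psi A=z\psi$ and $z>1$, then $\psi E\ne0$.*

*Proof.* We first show that $\Phi_{M\mu}$ is injective on $\mathcal T$. Take $0\ne x\in\mathcal T$, and put $C=\alpha\operatorname{diag}(x_j/\mu_j)$ and $A_1=D^\alpha M_1$. The first component of $\Phi_{M\mu}x$ is $D^\alpha(CP_1+\dot P_1)$, where $\dot P_1$ is the derivative of the polar factor at $A_1$ in the direction $CA_1$. Its inner product with $CM_1$ is
$$
\langle CA_1,CP_1\rangle+\langle CA_1,\dot P_1\rangle\ge\operatorname{tr}(C^2\Theta H)>0 .
$$
Here we used convexity of the nuclear norm and (7). So $\Phi_{M\mu}$ is injective, and $\Phi_{\mu M}$ is onto $\mathcal T$.

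Suppose $\psi E=0$, and write $\psi=(\psi_w,\psi_b,\psi_x)$. Then $\psi\xi^+=z\psi\xi$ holds in (8) for every $\zeta$, and hence for every value of $g$. Taking $b$, $x$ and $g$ to be zero gives $(1-\eta)\psi_w=z\psi_w$, so $\psi_w=0$.

Put $\chi=\psi_xJ^{-1}\Phi_{\mu M}$. Comparing the coefficients of $b$ and $g$ gives
$$
(z-\beta)\psi_b=(1-\omega)\chi,\qquad(1-\beta)\psi_b+\omega\chi=0 .
$$
Thus $f(z)\chi=0$, so $\chi=0$ and $\psi_b=0$. Surjectivity of $\Phi_{\mu M}$ gives $\psi_x=0$, a contradiction. ∎

### C.4 Almost Sure Avoidance

Split the state space into the generalized eigenspaces of $A$ with moduli greater than one and at most one. Write $\xi=\xi^u+\xi^c$ accordingly. By Lemmas 7 and 8, there is a noise direction $e$ with $(Ee)^u\ne0$. Choose norms on the two summands and constants $1<\lambda_c<\lambda_u$ such that
$$
|A\xi^u|\ge\lambda_u|\xi^u|,\qquad|A\xi^c|\le\lambda_c|\xi^c|,\qquad|(Ee)^c|<|(Ee)^u| .
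$$
The last condition is obtained by rescaling one of the norms. Put $|\xi|=|\xi^u|+|\xi^c|$.

Choose a closed ball $U$ around the bad point and a closed noise ball $U'$ around zero. Take them small enough that the following hold on $U\times U'$:

- $\|\partial_\xi\Psi-A\|\le(\lambda_u-\lambda_c)/4$.
- Changing the noise by a nonzero multiple of $e$ changes the next state by a nonzero vector in the cone $\{|\xi^c|\le|\xi^u|\}$.

Consider two trajectories in $U$ driven by the same noises in $U'$. If their difference lies in the cone, the first condition keeps it there. It also multiplies $|\xi^u|$ by at least $(\lambda_u+\lambda_c)/2>1$ at each step. So a nonzero difference in the cone forces one trajectory to leave $U$.

Now fix $t_0$ and condition on all noises except $\zeta_{t_0}$. Consider the values of $\zeta_{t_0}$ for which $\xi_t\in U$ and $\zeta_t\in U'$ for all $t\ge t_0$. They form a closed set that meets each line parallel to $e$ at most once. By Fubini's theorem this set is null. Since $\zeta_{t_0}$ has a density and is independent of the other noises, the event has probability zero.

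There are finitely many sets $S$. For each of them, the interiors of countably many balls $U$ cover all bad points in the corresponding face. A trajectory converging to a bad point eventually lies in that face, by (7). It then stays in one of these balls, with its noise in the corresponding $U'$. A countable union over the balls and over $t_0$ proves Theorem 4. ∎

### C.5 An Attracting Example

Take one scalar block, $\mathcal L(X)=-X$ and $K<1$. Let $\mu_1=K-(N-1)\varepsilon$, let all other allocations equal $\varepsilon$, and set $W_1=W_2^\top=\mu_1^\alpha e_1$. This is a nondegenerate fixed point with $\varepsilon^{2\alpha}<X<1$.

The allocation step is locally constant, $\|\Lambda\|_{\rm op}=1$, and $\|\Phi_{MM}\|_{\rm op}\le\varrho:=(\varepsilon/\mu_1)^{2\alpha}<1$. Hence (8) is a strict contraction in the norm $\max\{\|w\|,\sqrt\varrho\,\|b\|\}$. For uniformly small noise tending to zero, all nearby initial states converge to this point.
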